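# Stability sets of stochastic LTV systems: which weights make dynamic fusion converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader-follower fusion in which, at each time, one mobile sensor averages its state with that of one other sensor or of an anchor. We fix a contact sequence with infinitely many slices (windows in which the anchor's information reaches every sensor) and ask which constant weights give convergence to the anchor. For a common self-weight $w\in(0,1)$, we determine all possible answers. They depend on the slice lengths $L_t$ and on the size $m$ of the largest strongly connected component of the graph of permitted sensor contacts. If $m=1$, every weight works. Otherwise, the sets of convergent weights that occur are exactly the upward closed sets (if $m=2$) or the $G_\delta$ sets (if $m\ge3$) that contain $\{w:\sum_t w^{L_t}=\infty\}$. Thus three sensors, with slices growing barely faster than $\ln t$, can converge if and only if $w$ is irrational. With one weight per link on a strongly connected graph, every $G_\delta$ set of weight vectors occurs if and only if the underlying graph is not a path. For strongly connected graphs on which all $G_\delta$ sets occur, the limiting error can be any upper semicontinuous function from a compact set of weights to $[0,1)$.

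## I. Introduction

Fusion algorithms over mobile networks lead to linear time-varying (LTV) dynamics
$$\mathbf x(k+1)=P_k\mathbf x(k)+B_ku,\qquad k\ge0,$$
where $\mathbf x(k)\in\mathbb R^n$ collects the sensor states, $u$ is the state of an anchor, and each $P_k$ is stochastic or sub-stochastic. The motion of the sensors decides which entries of $P_k$ are non-zero, and the designer decides their values. Safavi and Khan [1] cut the sequence $(P_k)$ into *slices*, over each of which every row sum drops below one. They show that the initial condition is forgotten if the slice lengths grow slowly enough relative to a lower bound on the weights. This criterion was later applied to mobile localization [2].

The criterion suggests that the designer faces a threshold: for a given motion, sufficiently large self-weights work, and smaller ones may not. We ask whether this is so. *For a fixed sequence of contacts, what can the set of convergent weights be?* We call this set the *stability set*.

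Earlier work gives sufficient conditions and individual counterexamples. With bounded intercommunication intervals or symmetric contacts, connectivity gives convergence for all weights bounded away from zero [3], [4]. Suitable logarithmic growth of the intervals can also be tolerated [1], [5], [6]. Faster growth can prevent convergence [3], [7], because a sensor may listen to one neighbor for so long that it nearly copies it. We use that device throughout. The decomposition-separation theorem [8], [9] describes the limiting behavior of one given sequence of matrices, but not its dependence on a parameter. Stability sets have been studied for parametrized linear differential systems with general coefficients [10]. Here, by contrast, the only freedom is the order in which finitely many averaging operations are applied. We are not aware of an earlier description of stability sets in this setting.

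The paper makes three contributions, all for pairwise updates and infinitely many slices.

- *Design.* For a common weight, Theorem 1 finds all stability sets, for every contact graph and every sequence of slice lengths. The threshold picture is correct when no strongly connected component has more than two sensors. With three, the only constraints are the slice criterion and the $G_\delta$ property, i.e. being a countable intersection of open sets. Theorem 2 treats link-dependent weights on strongly connected graphs, where paths are the only exception.
- *Analysis.* On suitable strongly connected graphs, the row sums of a finite product can approximate any continuous $(0,1]$-valued function on a compact set of weights (Lemma 4).
- *Application.* On the same graphs and compact sets, Theorem 3 characterizes the limiting error of the leader-follower algorithm as a function of the weights.

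The analysis borrows ideas from coin tossing. Hirschler and Cover [11] showed that a time-varying machine with eight states can test the irrationality of a coin's bias, outside a null set. Realizing continuous functions of a bias as probabilities is the subject of [12], [13], and the rounding of Bernstein coefficients is due to Kantorovich [14]. A fusion network has far fewer operations than such machines. Our task is to show that averaging can nevertheless generate every product of weights and complementary weights. For link-dependent weights we use an elementary case of pebble motion on graphs [15], [16].

Section II sets up the model, and Section III studies finite products. Section IV characterizes the stability sets, and Section V the limiting error. Section VI gives an explicit example, and Section VII concludes.

## II. Problem formulation

### A. Fusion along a schedule

The sensors are $1,\dots,n$, and the anchor is node $0$, with constant state $x_0=u$. A directed *contact graph* lists the contacts that the mobility allows: an arc $j\to i$ means that sensor $i$ can hear node $j\neq i$. Every sensor is assumed reachable from $0$. Arcs leaving $0$ are *anchor contacts*. The remaining arcs are *links*, and their set is $E$. The links form the *sensor graph*, whose underlying simple undirected graph is denoted by $H$.

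A *schedule* is an infinite sequence of arcs $\sigma=(e_0,e_1,\dots)$, and a *word* is a finite one. Each arc $e$ has a weight $w_e\in(0,1)$. If $e_k=e=(j\to i)$, then
$$x_i(k+1)=w_e\,x_i(k)+(1-w_e)\,x_j(k),\tag{1}$$
and the other states do not change.

Put $\Phi(k,l)=P_{k-1}\cdots P_l$, so that $\mathbf x(k)-u\mathbf 1=\Phi(k,0)(\mathbf x(0)-u\mathbf 1)$. All norms are infinity norms. Since the diagonals of the $P_k$ are positive, $c_l\mathbf 1\le\Phi(l,0)\mathbf 1\le\mathbf 1$ for some $c_l>0$. Hence
$$c_l\|\Phi(k,l)\|\le\|\Phi(k,0)\|\le\|\Phi(k,l)\|,\qquad k\ge l.\tag{2}$$

The *deficit* since time $l$ is $\mathbf d=\mathbf 1-\Phi(k,l)\mathbf 1$. It starts at zero and obeys (1), with $d_0=1$ at the anchor. Sensor $i$ is *informed* if $d_i>0$. This happens once it hears the anchor or an informed sensor, and so does not depend on the weights.

The first *slice* starts at time $0$. A slice starting at time $l$ ends just before the first anchor contact that occurs after all sensors have been informed since $l$. The next slice starts with that contact. These are the slices of [1, Sec. III], cut as early as possible. Each has length at least $n$. A schedule is *complete* if it has infinitely many slices.

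### B. Assumptions

We consider two parametrizations $w\in W$ of the weights.

**W1** (common weight): $w_e=w$ for every arc, and $W=(0,1)$.

**W2** (link weights): the weights of the anchor contacts are fixed, and $w=(w_e)_{e\in E}$ ranges over $W=(0,1)^E$.

We call the network *rich* if the sensor graph is strongly connected and either **W1** holds with $n\ge3$, or **W2** holds and $H$ is not a path. A single vertex and a single edge count as paths.

**Remarks.** For each $w$, the update (1) satisfies the assumptions of [1]. All schedules constructed below therefore belong to that model. The model of [1] also allows several neighbors in one update. The necessary conditions in this paper are proved only for (1).

## III. Finite products of (sub-) stochastic matrices

For a word $U$, let $\operatorname{lo}(U)$ and $\operatorname{hi}(U)$ be the smallest and largest row sums of the product of its matrices. They are continuous functions of $w$ with values in $(0,1]$. By non-negativity, the matrix $Q$ of a concatenation $U_1\cdots U_r$ satisfies
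$$\Big(\prod_s\operatorname{lo}(U_s)\Big)\mathbf 1\le Q\mathbf 1\le\Big(\prod_s\operatorname{hi}(U_s)\Big)\mathbf 1.\tag{3}$$

We begin with the slice bound of [1], with self-weights and neighbor weights counted separately.

**Lemma 1.** *Under **W1**, a word $U$ of length $L$ that informs every sensor has $\operatorname{hi}(U)\le1-(1-w)^nw^L$.*

*Proof.* Let $\delta$ be the least positive number among $d_0,\dots,d_n$. Initially $\delta=1$. An update of an informed sensor multiplies $\delta$ by at least $w$. Each of the $n$ updates that inform a new sensor multiplies it by at least $1-w$. The other updates change nothing. ∎

A *round* is a word that starts with an anchor contact, contains no other anchor contact, and informs every sensor. The slices of an infinite concatenation of rounds are exactly these rounds. To *pad* a round is to append links to it. This multiplies its matrix on the left by a stochastic matrix, so it cannot lower $\operatorname{lo}$ or raise $\operatorname{hi}$.

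Repeating a link $j\to i$ $N$ times and letting $N\to\infty$ gives the operation $x_i\leftarrow x_j$, uniformly on compact subsets of $W$. We call this limit a *copy*. Copies move values through the network like tokens. In the next lemma, a token may move along a link to any sensor not occupied by the other token.

**Lemma 2.** *If the sensor graph is strongly connected and $H$ is not a path, two labelled tokens can be moved from any ordered pair of distinct sensors to any other.*

*Proof.* The claim holds on a directed cycle of length at least three. Advance the first token until it is directly behind the second. Advance them alternately until the first is at its target. Then advance the second to its target.

Next, a token at $b$ can be moved to an unoccupied sensor $a$ against a link $a\to b$, with the other token ending where it started. Take a directed cycle through this link. If the other token is not on it, go around the cycle. Otherwise the cycle has at least three vertices, and the first paragraph applies. Tokens can therefore move in both directions along the edges of $H$.

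If $H$ is a cycle, we are done. Otherwise some vertex $c$ has three neighbors. Take a spanning tree containing these three edges. Move a token nearest to $c$ in the tree to $c$, and then to one of the three neighbors that is not on the tree path from $c$ to the other token. Move the other token to $c$. Both tokens now lie in a star with three leaves. All positions in this star are mutually reachable, since the tokens can be put on two leaves and either can then pass through $c$ to the free leaf. As moves are reversible, the lemma follows. ∎

Fix an anchor contact $0\to v$ and put $\gamma=1-w_{0\to v}$. A *monomial* is a function $w^a(1-w)^b$ under **W1**, or $\prod_{e\in E}w_e^{a_e}(1-w_e)^{b_e}$ under **W2**, with non-negative integer exponents.

**Lemma 3.** *In a rich network, for every monomial $\mu$ there are rounds $U_N$ such that $\operatorname{lo}(U_N)$ and $\operatorname{hi}(U_N)$ tend to $1-\gamma\mu$, uniformly on compact subsets of $W$.*

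*Proof.* Start with the contact $0\to v$. Then $d_v=\gamma$, and all other sensors are *clean*, meaning that their deficit is zero. It suffices to produce the deficit $\gamma\mu$ at one sensor, using single link updates and copies. Copies along a spanning out-tree then give $\mathbf d=\gamma\mu\mathbf 1$. Replacing each copy by $N$ repetitions of its link gives $U_N$, which informs every sensor for large $N$ because $\gamma\mu>0$.

We show how to multiply a stored deficit $\delta$, initially $\gamma$, by each factor of $\mu$.

*Case (i): **W1**, and there is a directed cycle of length at least three.* Copy along a shortest path from $v$ to the cycle. One vertex $z$ of the cycle now holds $\delta$, and the others are clean.

- To obtain $w\delta$, let $z$ hear its predecessor once.
- To obtain $(1-w)\delta$, let the successor of $z$ hear $z$ once, and then let $z$ copy its predecessor.

The predecessor and successor are distinct. After either operation, one vertex of the cycle therefore holds the new value and the others are clean.

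*Case (ii): **W1**, and there is no such cycle.* Every link lies on a directed cycle, so every link has its reverse. Since $n\ge3$, there are distinct sensors $a\leftrightarrow b\leftrightarrow c$. Copy along a shortest path from $v$ to $\{a,b,c\}$, continuing to $a$ if the path ends at $b$. Up to symmetry, $d_a=\delta$ and $d_c=0$.

- To obtain $d_a=w\delta$, let $b$ copy $c$, and let $a$ hear $b$ once.
- To obtain $d_a=(1-w)\delta$, let $b$ copy $c$, let $b$ hear $a$ once, and let $a$ copy $b$.

Sensor $c$ stays clean.

*Case (iii): **W2**.* Place a token, the *mark*, on a sensor holding $\delta$, and another, the *blank*, on a clean sensor. By Lemma 2, copies can bring them to any two distinct sensors. Let $e=(j\to i)$ be a link. To obtain $w_e\delta$, bring the mark to $i$ and the blank to $j$, and apply $e$ once.

To obtain $(1-w_e)\delta$, it suffices to arrange that $d_j=\delta$ and $d_i=d_h=0$ for some third sensor $h$. We then apply $e$ once, and put the mark on $i$ and the blank on $h$.

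Suppose that $i$ has a neighbor $h\ne j$ in $H$. Bring the mark to $j$ and the blank to the tail of a link between $h$ and $i$, and copy along that link.

Otherwise, $i$ is a leaf of $H$ attached to $j$, and deleting $i$ leaves the sensor graph strongly connected. Bring the blank to $j$ and the mark to a sensor other than $i$, and let $i$ copy $j$. It remains to bring the mark to $j$ without using $i$, after which the blank's position serves as $h$. If $H-i$ is not a path, apply Lemma 2 to the graph without $i$. If it is a path, its links go both ways, and $j$ is an interior vertex because $H$ is not a path. Move the blank one step away from the mark, and then move the mark to $j$. ∎

A *block* $\mathcal B$ is a non-empty finite sequence of rounds. We write $\operatorname{Lo}(\mathcal B)$ and $\operatorname{Hi}(\mathcal B)$ for the products of $\operatorname{lo}$ and of $\operatorname{hi}$ over its rounds.

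**Lemma 4.** *Let the network be rich, $K\subset W$ compact, $g:K\to(0,1]$ continuous, and $\varepsilon>0$. There is a block $\mathcal B$ with*
$$e^{-\varepsilon}g\le\operatorname{Lo}(\mathcal B)\le\operatorname{Hi}(\mathcal B)\le e^{\varepsilon}g\quad\text{on }K.$$

*Proof.* Write $W=(0,1)^q$. Extend $\varphi=-(\ln g)/\gamma$ to a non-negative continuous function on $[0,1]^q$. For $\nu\in\{0,\dots,N\}^q$, put
$$\mu_\nu(w)=\prod_{s=1}^q w_s^{\nu_s}(1-w_s)^{N-\nu_s},\qquad c_\nu=1+\Big\lfloor\varphi(\nu/N)\prod_{s=1}^q\binom N{\nu_s}\Big\rfloor.$$
There is $\theta<1$, depending only on $K$, with $\mu_\nu\le\theta^N$ on $K$. Hence $\sum_\nu c_\nu\mu_\nu$ differs from the $N$th Bernstein polynomial of $\varphi$ by at most $(N+1)^q\theta^N$, and so tends to $\varphi$ uniformly on $K$. For $0\le z\le\theta^N$ we have $z\le-\ln(1-z)\le z/(1-\theta^N)$. It follows that
$$\sum_\nu c_\nu\ln(1-\gamma\mu_\nu)\longrightarrow-\gamma\varphi=\ln g$$
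uniformly on $K$.

Fix $N$ so that the error is below $\varepsilon/2$. For each $\nu$, take $c_\nu$ rounds from Lemma 3 for the monomial $\mu_\nu$. There are finitely many of them, and we choose them accurately enough that their logarithmic errors on $K$ sum to less than $\varepsilon/2$. ∎

## IV. Stability sets of discrete-time systems

**Definition 1.** The *residual* of a schedule is $R_\sigma(w)=\lim_k\|\Phi(k,0)\|$. Its *stability set* is $S(\sigma)=\{w\in W:R_\sigma(w)=0\}$.

The limit exists because the norms do not increase. The sensors converge to $u$ from every initial condition exactly when $w\in S(\sigma)$. As an infimum of continuous functions, $R_\sigma$ is upper semicontinuous. Consequently
$$S(\sigma)=\bigcap_{r\ge1}\{R_\sigma<1/r\}\quad\text{is a }G_\delta\text{ set}.\tag{4}$$

For a strongly connected component $C$ of the sensor graph, let $\Phi_C(k,l)$ be the product of the principal submatrices of $P_{k-1},\dots,P_l$ on $C$. In this product, every arc entering $C$ from outside acts as an anchor contact. We call such updates *external*.

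**Lemma 5.** *$\Phi(k,0)\to0$ if and only if $\Phi_C(k,0)\to0$ for every component $C$.*

*Proof.* In a topological order of the components, the $P_k$ are block triangular. Thus $\Phi_C$ is a diagonal block of $\Phi$, which gives necessity.

For sufficiency, let $\mathbf y(k)=\Phi(k,0)\mathbf 1$ and argue by induction along this order. Given $\varepsilon>0$, choose $l$ such that $y_j(k)\le\varepsilon$ for all $k\ge l$ and all sensors $j$ in components preceding $C$. By (1) and induction on $k$,
$$\mathbf y_C(k)\le\Phi_C(k,l)\mathbf 1+\varepsilon\mathbf 1,\qquad k\ge l.$$
The first term tends to zero by (2), applied to $\Phi_C$. ∎

**Lemma 6.** *Assume **W1**, and let $C$ be a component of two sensors, both updating infinitely often. Split the updates of $C$ into runs, i.e. maximal stretches of updates by the same sensor. If run $r$ contains an external update, let $\ell_r$ be the number of updates in that run after the last external one. Then $\Phi_C(k,0)\to0$ if and only if $\sum_r w^{\ell_r}=\infty$, the sum being over these runs.*

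*Proof.* Let $\mathbf y=\Phi_C(k,0)\mathbf 1$, and let $Y_r$ be its larger entry at the start of run $r$. Suppose that this run belongs to sensor $i$ and contains an external update. Let $j$ be the other sensor, so that $y_j$ is constant during the run. Just after the last external update, $0\le y_i\le wY_r$. At the end of the run, therefore,
$$(1-w^{\ell_r})\,y_j\le y_i\le\big(1-(1-w)w^{\ell_r}\big)Y_r.\tag{5}$$

The next update of $C$ is by $j$, and gives $y_j\le wY_r+(1-w)y_i$. Since the larger entry never increases,
$$Y_{r+2}\le\big(1-(1-w)^2w^{\ell_r}\big)Y_r.$$
If the series diverges, it diverges over even $r$ or over odd $r$, and so $Y_r\to0$.

Suppose that the series converges. Then only finitely many $\ell_r$ vanish. The smaller entry of $\mathbf y$ is always positive, and it does not decrease in a run without external updates. By (5), any other run multiplies it by at least $1-w^{\ell_r}$. It therefore stays bounded away from zero at the ends of runs. ∎

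**Lemma 7.** *In a rich network, for every $G_\delta$ set $S\subseteq W$ there are blocks $\mathcal B_1,\mathcal B_2,\dots$ such that*
$$\prod_r\operatorname{Hi}(\mathcal B_r)=0\ \text{ on }S,\qquad\prod_r\operatorname{Lo}(\mathcal B_r)>0\ \text{ on }W\setminus S.$$

*Proof.* Write $W\setminus S=\bigcup_sF_s$, with $F_1\subseteq F_2\subseteq\cdots$ closed in $W$. Put $\psi_0=0$ and
$$\psi_r(w)=\sum_{s=1}^r\min\{1,\ r\operatorname{dist}(w,F_s)\},$$
where the distance to the empty set is $\infty$. These continuous functions increase with $r$ to the number of indices $s$ with $w\notin F_s$. This number is infinite exactly on $S$. Thus $\varphi_r=\psi_r-\psi_{r-1}\ge0$, and $\sum_r\varphi_r(w)=\infty$ if and only if $w\in S$.

Obtain $\mathcal B_r$ from Lemma 4 with $g=e^{-\varphi_r}$, $\varepsilon=2^{-r}$, and $K=[\frac1{r+2},1-\frac1{r+2}]^q$. Each $w$ lies in all but finitely many of these cubes, and the finitely many remaining factors lie in $(0,1]$. ∎

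For a sequence $L=(L_t)_{t\ge1}$, define
$$D(L)=\Big\{w\in(0,1):\sum_tw^{L_t}=\infty\Big\}.$$
The *upward closed* subsets of $(0,1)$ are $\emptyset$, $(0,1)$, and the intervals $[b,1)$ and $(b,1)$ with $0<b<1$. We can now state the main result.

**Theorem 1.** *Assume **W1**, and let $m$ be the size of the largest strongly connected component of the sensor graph.*

*(i) If $m=1$, every complete schedule has stability set $(0,1)$.*

*For $m\ge2$, fix any integers $L_t\ge n$, and consider the complete schedules whose $t$-th slice has length exactly $L_t$ for every $t$.*

*(ii) If $m=2$, their stability sets are exactly the upward closed sets containing $D(L)$.*

*(iii) If $m\ge3$, their stability sets are exactly the $G_\delta$ subsets of $(0,1)$ containing $D(L)$.*

*Proof.* *Necessity.* Lemma 1 and (3) give $S(\sigma)\supseteq D(L)$, and (4) gives the $G_\delta$ property. In a complete schedule every sensor updates infinitely often, so $\Phi_C\to0$ for each single-sensor component. With Lemma 5, this proves (i). If $m=2$, Lemmas 5 and 6 express $S(\sigma)$ as an intersection of upward closed sets, so it is upward closed.

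*Sufficiency when $n=m\ge2$.* We construct the schedule from rounds. For $\ell\ge n$, define the *filler* $V_\ell$ as follows. Sensor $v$ hears the anchor once, and then hears one fixed neighboring sensor $\ell-n$ times. After that, the $n-1$ links of a spanning out-tree rooted at $v$ are applied, parents first. This is a round of length $\ell$. Before the tree is used, the only non-zero sensor deficit is $(1-w)w^{\ell-n}$. Together with Lemma 1, this gives
$$1-(1-w)w^{\ell-n}\le\operatorname{lo}(V_\ell)\le\operatorname{hi}(V_\ell)\le1-(1-w)^nw^\ell.\tag{6}$$

*Case (ii).* Let $S\supseteq D(L)$ be upward closed. Then $S=D(L')$, where $L'_t-2$ is chosen as follows:

| $S$ | $(0,1)$ | $\emptyset$ | $[b,1)$ | $(b,1)$ |
|---|---|---|---|---|
| $L'_t-2$ | $0$ | $t$ | $\big\lceil\log_{1/b}t\big\rceil$ | $\big\lceil\log_{1/b}\big(t\ln^2(t+2)\big)\big\rceil$ |

Let the $t$-th round be $V_{\min(L_t,L_t')}$, padded to length $L_t$. By (3) and (6), the stability set is $D(L)\cup D(L')=S$.

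*Case (iii).* Let $S\supseteq D(L)$ be a $G_\delta$ set. If $D(L)=(0,1)$, use the fillers $V_{L_t}$. Otherwise $L_t\to\infty$. Take the blocks of Lemma 7 and assign them, in order, to disjoint intervals of slice indices. Place each block so late that each of its rounds is no longer than the length $L_t$ prescribed at its position, and pad the round to that length. At every unused index $t$, put $V_{L_t}$.

If $w\in S$, the upper bound in (3) tends to zero because of the blocks. If $w\notin S$, the blocks contribute a positive product to the lower bound in (3). So do the fillers, by (6), since $w\notin D(L)$. The stability set is therefore $S$.

*Sufficiency when $n>m\ge2$.* Choose a component $C$ of size $m$ and a shortest path from $0$ to $C$, ending at $v$. Order the sensors that lie neither in $C$ nor on the path as $z_1,z_2,\dots$, so that each has an incoming arc from the path (including $0$), from $C$, or from an earlier $z_s$. Fix one such arc for each.

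Consider the network on $C$ with the single anchor contact $0\to v$. The construction above gives a concatenation of rounds on it with stability set $S$ and lengths $L_t-(n-m)$, since this shift does not change $D(L)$. In each round, replace the anchor contact by the arcs of the path, and append the chosen arcs into $z_1,z_2,\dots$.

The $t$-th new word has length $L_t$, starts with an anchor contact, and informs every sensor. Any later anchor contact in it goes to a sensor $z_s$ that is not yet informed. The new words are therefore the slices. In the subgraph of arcs used, $C$ is the only component with more than one sensor, and $\Phi_C$ is the product constructed on $C$. Lemma 5, applied to this subgraph, shows that the stability set is $S$. ∎

If $L_t=n+\lceil c\ln t\rceil$ with $c>0$, then $D(L)=[e^{-1/c},1)$. For $m\ge3$, the convergent weights below $e^{-1/c}$ can form any $G_\delta$ set. If $L_t/\ln t\to\infty$, however slowly, then $D(L)$ is empty. For $m\ge3$, the stability set can then be a single point, the complement of a point, a Cantor set, or the set of irrationals. It is never the set of rationals, which is not $G_\delta$.

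We turn to link-dependent weights. Here a path imposes a monotonicity that is not visible with a common weight.

**Lemma 8.** *Assume **W2**, and let the sensor graph be $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow n$, with $n\ge2$ and arbitrary anchor contacts. For every schedule, increasing the weight of the link $2\to1$ preserves stability.*

*Proof.* Let $w$ and $w'$ agree except on this link, where their values are $a\ge a'$. Let $\mathbf d$ and $\mathbf d'$ be the corresponding deficits since time $l$. Put
$$c=\frac a{1-a},\qquad p_i=\min(d_1,\dots,d_i),\qquad \Delta_i=d_i+cp_i.$$
We show by induction on time that $d'_i\le\Delta_i$ for all $i$. Initially both sides vanish.

Suppose that sensor $i$ updates, and mark new values with a plus sign. For $h<i$, $p_h$ is unchanged. For $h>i$ we have $d_i^+\ge p_h$, because $i$ hears the anchor or a sensor with index at most $h$. Hence $\Delta_h^+\ge\Delta_h$ for every $h\ne i$, and only the inequality at $i$ needs checking.

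*An anchor contact of weight $b$.* Here $p_i^+\ge p_i\ge0$, so $\Delta_i^+\ge b\Delta_i+(1-b)\ge d_i'^{+}$.

*A link $j\to i$ of weight $b$, with $i\ge2$.* Both $p_i$ and $p_j$ are at most $p_{i-1}$. Hence
$$p_i^+=\min\{p_{i-1},\,bd_i+(1-b)d_j\}\ge bp_i+(1-b)p_j,$$
and $\Delta_i^+\ge b\Delta_i+(1-b)\Delta_j\ge d_i'^{+}$.

*The link $2\to1$.* Since $\Delta_1=(1+c)d_1$ and $(1+c)(1-a)=1$,
$$\Delta_1^+=\Delta_1+(d_2-d_1),\qquad d_1'^{+}\le\Delta_1+(1-a')(\Delta_2-\Delta_1).$$
If $d_2\ge d_1$, then $\Delta_2-\Delta_1=d_2-d_1\ge0$. If $d_2<d_1$, then $\Delta_2-\Delta_1=(1+c)(d_2-d_1)<0$, and $(1-a')(1+c)\ge1$. In both cases $d_1'^{+}\le\Delta_1^+$.

We conclude that $\mathbf d'\le(1+c)\mathbf d$. Now suppose that $R_\sigma(w)>0$. For the weights $w$ and all $k\ge l$,
$$\|\Phi(k,l)\|\ge R_\sigma(w)/\|\Phi(l,0)\|,$$
and the right side tends to $1$ as $l\to\infty$. For some $l$, therefore, $\min_id_i\le\frac1{2(1+c)}$ at all times $k\ge l$. Then $\min_id_i'\le\frac12$ at all these times, and (2) gives $R_\sigma(w')>0$. ∎

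**Theorem 2.** *Assume **W2**, and let the sensor graph be strongly connected, with $n\ge2$. Every stability set is a $G_\delta$ subset of $(0,1)^E$. Every $G_\delta$ subset is the stability set of some complete schedule if and only if $H$ is not a path.*

*Proof.* The first statement is (4). If $H$ is not a path, concatenate the blocks of Lemma 7 and apply (3). If $H$ is a path, strong connectivity forces its links to go both ways. Lemma 8 then shows that no single point is a stability set. ∎

## V. Limiting error in distributed dynamic fusion

The residual measures how badly the leader-follower algorithm fails. If every sensor starts at $u+1$, then
$$\lim_{k\to\infty}\max_i|x_i(k)-u|=R_\sigma(w),$$
and no initial error of norm one gives a larger limit. Theorems 1 and 2 describe where this function vanishes. The next result describes the function itself on compact sets of weights, with no restriction on the slice lengths.

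**Theorem 3.** *Let the network be rich, and let $K\subset W$ be non-empty and compact. A function $f$ on $K$ equals $R_\sigma|_K$ for some complete schedule $\sigma$ if and only if $f$ is upper semicontinuous with values in $[0,1)$.*

*Proof.* We have seen that $R_\sigma$ is upper semicontinuous. It is less than one because the first slice informs every sensor.

Conversely, $f$ attains its maximum $\bar f<1$. Put $f_0=1$ and
$$f_r(w)=\max_{z\in K}\big(f(z)-r\|z-w\|\big)+2^{-r}(1-\bar f),\qquad r\ge1.$$
These functions are continuous, and $f_0>f_1>f_2>\cdots>0$. By upper semicontinuity, they converge pointwise to $f$.

We build the schedule in stages, so that after stage $r$ the vector $\mathbf y$ of row sums satisfies
$$f_{r+1}<y_i\le f_r\quad\text{on }K,\text{ for all }i.\tag{7}$$
The empty word satisfies (7) for $r=0$. Given stage $r$, choose $0<\eta<\frac14\min_K(f_{r+1}-f_{r+2})$, and let $y_1$ be the current first row sum.

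Pad the last round with approximate copies along a spanning out-tree rooted at sensor $1$, so that the row sums are within $\eta$ of $y_1$ on $K$. (For $r=0$ no padding is needed.) The function
$$g=\frac{f_{r+1}+f_{r+2}}{2y_1}$$
is continuous with values in $(0,1)$. By Lemma 4 and (3), some block has a matrix $Q$ with $\|Q\mathbf 1-g\mathbf 1\|\le\eta$ on $K$. Append this block. The new row sums are within $2\eta$ of $\frac12(f_{r+1}+f_{r+2})$, which gives (7) for $r+1$.

Every stage adds at least one round, so the schedule is complete. By (7), $R_\sigma=f$ on $K$. ∎

For example, Thomae's function is upper semicontinuous. Some complete schedule on three sensors therefore has, for $w\in[0.01,0.99]$, limiting error $0$ when $w$ is irrational and exactly $1/b$ when $w=a/b$ in lowest terms.

## VI. Illustrative example

We give an explicit schedule that converges only for $w=1/2$. Take three sensors $a\leftrightarrow b\leftrightarrow c$ with a common weight, and let only $a$ hear the anchor. Write $[ji]$ for the arc $j\to i$, and read words from left to right. For $r\ge1$ and $N=r^2$, define the round
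$$U_r=[0a]\ \big([cb]^N[ba]\big)^{r}\ \big([cb]^N[ab][ba]^N\big)^{r-1}\ [ab]^N[bc]^N.$$
The schedule applies $U_1$ four times, then $U_2$ sixteen times, and in general $U_r$ a total of $4^r$ times.

If the $3r$ powers with exponent $N$ were exact copies, Case (ii) of Lemma 3 would give the deficit $(w(1-w))^r$ at all three sensors. On $[0,1]^3$, each such power differs from a copy by at most $w^N$, and all updates are non-expansive. Both $1-\operatorname{lo}(U_r)$ and $1-\operatorname{hi}(U_r)$ are therefore within $3r\,w^{r^2}$ of $(w(1-w))^r$.

The series $\sum_r4^r\cdot3r\,w^{r^2}$ converges for every $w\in(0,1)$. By (3), the system is stable if and only if
$$\sum_r\big(4w(1-w)\big)^r=\infty,$$
that is, if and only if $w=1/2$. The round $U_r$ has length $3r^3+2r$, so the $t$-th slice has length $O(\ln^3t)$. Repeating $U_r$ a total of $5^r$ times instead gives the stability set $\{w:w(1-w)\ge1/5\}$, a closed interval centered at $1/2$.

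## VII. Conclusion

For pairwise fusion with a common weight, the slice lengths $L_t$ guarantee convergence on $D(L)$. If no strongly connected component has more than two sensors, raising the weight never destroys convergence. If some component has three or more, the motion can select any $G_\delta$ set of convergent weights containing $D(L)$. On strongly connected graphs other than paths, every $G_\delta$ set of link weights also occurs. In these networks, convergence at one weight does not imply convergence at any nearby weight, so a guarantee of robustness must use more about the motion than the fact that every sensor is informed infinitely often.
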